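\documentclass[10pt]{article}

\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{latexsym,amssymb,amsthm,amsmath}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\snet}{\mathcal{S}}
\newcommand{\game}{\mathcal{G}}
\newcommand{\bfe}[1]{\textbf{\emph{#1}}}
\newcommand{\NI}{\noindent}
\newcommand{\HB}{\hfill{$\Box$}}

\title{The Finite Improvement Property in\\ Social Network Games on Simple Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the social network games of Simon and Apt each agent adopts one of
several products or abstains, and gains from the neighbours who adopted
the same product. Deciding whether such a game has the finite
improvement property (FIP) is known to be co-NP-hard for arbitrary
graphs, while its complexity for simple cycles was left open. We prove
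that the problem is PSPACE-complete already for simple cycles, even with
seven products, one edge weight and five threshold values.

We also construct simple cycles with $n$ agents and five products in
which improvement cycles exist, but all have length $2^{\Omega(n)}$.
Finally, for simple cycles with seven products it is undecidable whether
the FIP holds no matter how many copies of a given agent are inserted
next to him. In all three constructions the thresholds exceed the
weights, and an agent may have equal thresholds for different products.
\end{abstract}

\section{Introduction}

\subsection{Background}

Apt and Markakis \cite{AM11} proposed a threshold model in which several
products compete in a social network. Simon and Apt \cite{SA12,SA15}
turned it into a strategic game. An agent who adopts a product receives
the total weight of his neighbours who adopted it, less his threshold
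for that product. An agent who abstains receives $0$.

A basic question about any game is whether the players must reach a Nash
equilibrium when they keep switching, one at a time, to better
strategies. This is the finite improvement property (FIP) of Monderer
and Shapley \cite{MS96}. For finite games it is equivalent to the
existence of a generalized ordinal potential. Simon and Apt proved that
a social network game has the FIP if it has two players or if its graph
is acyclic. They also proved that deciding the FIP is co-NP-hard, both
for arbitrary graphs and for graphs without source nodes.

\subsection{Motivation}

The table of results that closes \cite{SA12} has one empty entry, the
FIP on simple cycles. The journal version \cite[Section 1.4]{SA15}
states this case as open. The neighbouring results suggest an efficient
algorithm. On a simple cycle the existence of each type of Nash
equilibrium studied there can be decided in polynomial time, and so can
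the finiteness of all best response paths. Moreover, a suitable
scheduling of the players always leads to an equilibrium (the uniform
FIP).

We show that these positive results do not extend to the FIP.

\begin{itemize}
\item On simple cycles with five products the shortest improvement cycle
can be exponentially long in the number of agents
(Theorem~\ref{thm:long}).

\item Deciding the FIP on simple cycles is PSPACE-complete, even with
seven products (Theorem~\ref{thm:pspace}). This is our main result. It
fills the empty entry and also raises both co-NP-hardness results for
the FIP to PSPACE-completeness.

\item Given a simple cycle with seven products and one of its agents, it
is undecidable whether the FIP holds for every number of copies of this
agent inserted next to him (Theorem~\ref{thm:undec}).
\end{itemize}

An agent on a cycle sees a single neighbour and cares only whether the
two of them agree. So there is no place for the two-input gates used in
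the usual circuit simulations. Instead, we regard the sequence of
products that an agent adopts over time as a word, and let the next
agents rewrite it. The agents are unreliable: they can miss letters, and
they can start anywhere. We therefore assign values to the letters so
that the value of the word cannot grow along the cycle. As the word has
to return to the agent from whom it started, no value can be lost
either. This forces all the rewriting to be exact.

\subsection{Related work}

The closest results are those of \cite{SA12,SA15} quoted above, and we
know of no later progress on the open case. Simple cycles were also
studied for games with obligatory product selection \cite{AS13} and for
coordination games on weighted directed graphs \cite{ASW22}. The results
there concern the existence of equilibria and of finite improvement
paths, along with examples of infinite ones. Our theorems carry over to
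both models, see Section~\ref{sec:conc}.

Questions about convergence are known to be PSPACE-complete in other
settings, among them sink equilibria of graphical games \cite{FP08},
asynchronous systems with succinctly given reaction functions
\cite{JLSW17}, and synchronous majority dynamics on directed graphs
\cite{CLPT20}. There a node may observe several other nodes.

Klinkhamer and Ebnenasir \cite{KE13} used the periodic domino problem to
prove that livelock freedom on unidirectional rings of all sizes is
undecidable. Theorem~\ref{thm:undec} follows them in the choice of this
problem. In their setting the transition table of the repeated process
is the input. In ours the repeated agent is fixed and merely imitates
his neighbour. Finally, the idea of neutralizing losses by a quantity
that cannot grow is familiar from lossy channel systems and lossy
counter machines \cite{AJ96,May03}.

\section{Preliminaries}

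\subsection{Strategic games}

Consider a finite game with players $1,\ldots,n$ and payoff functions
$p_1,\ldots,p_n$. An \bfe{improvement step}, or a \bfe{move}, of player
$i$ is a pair $(s,s')$ of joint strategies that differ only in the
strategy of $i$ and satisfy $p_i(s')>p_i(s)$. An \bfe{improvement path}
is a maximal sequence of consecutive improvement steps. The game has the
\bfe{FIP} if all such paths are finite. An \bfe{improvement cycle} is a
non-empty finite sequence of consecutive improvement steps that ends
where it began. So the FIP fails iff an improvement cycle exists.

\subsection{Social network games}

A \bfe{network} $\snet$ consists of a directed graph on the set of
agents, with weights $w_{ji}\in[0,1]$ on its edges, a non-empty finite
set of \bfe{products} $P(i)$ for each agent $i$, and a \bfe{threshold}
$\theta(i,t)\in(0,1]$ for each $t\in P(i)$. The weights entering a node
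sum to at most $1$. All numbers are rational.

We need the associated game $\game(\snet)$ only when the graph is a
simple cycle $1\to2\to\cdots\to n\to1$. Let $j$ be the predecessor of
$i$. The strategies of player $i$ are the elements of $P(i)$ and the
abstention $t_0$, and
\[
p_i(s):=\begin{cases}
0 & \text{if } s_i=t_0,\\
w_{ji}-\theta(i,s_i) & \text{if } s_i\in P(i) \text{ and } s_i=s_j,\\
-\theta(i,s_i) & \text{if } s_i\in P(i) \text{ and } s_i\neq s_j.
\end{cases}
\]

\subsection{Words}

We use finite, infinite and circular words whose letters are products. A
\bfe{circular word} is a non-empty finite word taken up to rotation, in
which the first letter follows the last one. A \bfe{subword} is obtained
by deleting letters. By an \bfe{occurrence} of a word we mean an
occurrence at consecutive positions. A word is \bfe{reduced} if no
letter is directly followed by the same letter. In particular, a reduced
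circular word contains at least two different letters.

\section{Improvement cycles}
\label{sec:cycles}

We begin with the length of the shortest witness to the failure of the
FIP.

\begin{theorem}\label{thm:long}
For every $h\geq1$ there is a network $\snet$ with five products, whose
graph is a simple cycle with $20h+5$ nodes, such that $\game(\snet)$ has
an improvement cycle and each of its improvement cycles has at least
$2^{h+1}$ steps.
\end{theorem}

With $n$ nodes and five products there are at most $6^n$ joint
strategies, so this is optimal up to a constant factor in the exponent.
The proof rests on a way of translating operations on words into
networks, which we also use in the next two sections.

\subsection{Levelled cycles}

A \bfe{levelled cycle} is a network on a simple cycle in which all
weights equal $\frac14$ and
\[
\theta(i,t)=\frac{\ell_i(t)+2}{10}, \qquad \ell_i(t)\in\{1,2,3,4,5\}.
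\]
We call $\ell_i(t)$ the \bfe{level} of $t$ for player $i$. Agreeing with
the predecessor is thus worth two and a half levels. Every product
yields a negative payoff, so nobody ever moves away from $t_0$.

Suppose that player $i$ switches from a product $a$ to a different
product $b$. We call this a \bfe{copy} if his predecessor holds $b$, and
a \bfe{drop} otherwise. The definition of the payoffs gives the
following.

\begin{enumerate}
\item[(M1)] A copy is an improvement step iff
$\ell_i(b)\leq\ell_i(a)+2$.
\item[(M2)] A drop is an improvement step only if $\ell_i(b)<\ell_i(a)$.
If the predecessor does not hold $a$, this condition is also sufficient.
\end{enumerate}

A \bfe{relay} is a player all of whose products have level $5$. He can
make every copy and no drop.

Given an improvement cycle, the \bfe{trace} of a player is the circular
word of the strategies to which he successively moves.

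\begin{lemma}\label{lem:trace}
In an improvement cycle of a levelled cycle every player moves and
nobody uses $t_0$. Each trace is reduced. The copies made by a player
spell a subword of the trace of his predecessor.
\end{lemma}

\begin{proof}
While the predecessor of $i$ does not move, the payoff of $i$ depends
only on his own strategy and grows with each of his moves. So during
such a period $i$ cannot return to a strategy he has left.

Hence, if some player never moves, neither does his successor, and so
nobody moves, which is impossible. A player who holds $t_0$ at some
point of the improvement cycle never moves, so $t_0$ is not used. The
traces are reduced because a move changes the strategy. Finally, between
two cyclically consecutive moves of his predecessor, $i$ makes at most
one copy, namely of the product chosen in the first of these moves.
\end{proof}

\subsection{Programs}

An \bfe{operation} leads from a non-empty set of products $A$ to a
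non-empty set $B$. It transforms finite or circular words over $A$ into
words over $B$, and leaves the letters of $A\cap B$ unchanged. There are
four kinds of operations. Below $a$, $b$ and $z$ are distinct.

\begin{itemize}
\item A \bfe{relabelling} $Y\mapsto Z$, where $Y=A\setminus B$ and
$Z=B\setminus A$ are non-empty. Each occurrence of a letter of $Y$ is
replaced by a letter of $Z$, chosen separately for each occurrence.

\item A \bfe{split} $z\mapsto ab$, where $A\setminus B=\{z\}$ and
$B\setminus A=\{a,b\}$. Each $z$ is replaced by $ab$.

\item A \bfe{join} $ab\mapsto z$, where $A\setminus B=\{a,b\}$ and
$B\setminus A=\{z\}$. It applies only if every $a$ and every $b$ belongs
to an occurrence of $ab$. Each $ab$ is replaced by $z$.

\item A \bfe{filter}, where $A$ and $B$ are arbitrary. It applies only
to words over $A\cap B$.
\end{itemize}

A \bfe{program} $\Pi$ is a sequence of operations $o_1,\ldots,o_k$,
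where $o_i$ leads from $A_{i-1}$ to $A_i$, together with functions
$\nu_i$ that assign a positive \bfe{value} to each letter of $A_i$. We
require that
\begin{itemize}
\item $A_k=A_0$ and $\nu_k=\nu_0$,
\item $\nu_{i-1}$ and $\nu_i$ agree on $A_{i-1}\cap A_i$,
\item unless $o_i$ is a filter, the common extension $\nu$ of
$\nu_{i-1}$ and $\nu_i$ satisfies the condition in the last column of
Table~\ref{tab:workers}.
\end{itemize}
The value of a word is the sum of the values of its letters.

\begin{table}[htbp]
\centering
\begin{tabular}{|l|c|c|c|c|c|l|}
\hline
operation & level 1 & level 2 & level 3 & level 4 & level 5 & values\\
\hline
$Y\mapsto Z$ & & $Z$ & $Y$ & & $A\cap B$ & $\nu$ constant on $Y\cup Z$\\
$z\mapsto ab$ & $b$ & $a$ & $z$ & & $A\cap B$ & $\nu(z)=\nu(a)+\nu(b)$\\
$ab\mapsto z$ & $z$ & $a$ & & $b$ & $A\cap B$ & $\nu(z)=\nu(a)+\nu(b)$\\
\hline
\end{tabular}
\caption{The levels of the workers and the conditions on the values}
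\label{tab:workers}
\end{table}

For a program $\Pi$ and $K\geq0$ we define a levelled cycle
$\snet(\Pi,K)$. It has relays $r_0,\ldots,r_k$ with $P(r_i)=A_i$. If
$o_i$ is a filter, there is an edge $r_{i-1}\to r_i$. Otherwise there
are edges $r_{i-1}\to m_i\to r_i$, where the \bfe{worker} $m_i$ has the
product set $A_{i-1}\cup A_i$ and the levels given in
Table~\ref{tab:workers}. We close the cycle by a path from $r_k$ to
$r_0$ through $K$ further relays with the product set $A_0$. They form
the \bfe{buffer}.

\begin{example}\rm
Consider a join $ab\mapsto z$ and let $x\in A\cap B$. Suppose that the
worker and both adjacent relays hold $x$, and that the first relay then
moves to $a$, $b$ and $x$. The worker can drop to $z$ and climb back by
copying $a$, $b$ and $x$. The second relay, who has neither $a$ nor $b$,
can follow with $z$ and $x$.

The worker can also drop to $z$ at other times. However, he cannot get
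back to level $5$ without copying first $a$ and then $b$. He may go back
and forth between $z$ and $a$, but meanwhile the second relay moves to
$z$ at most once. \HB
\end{example}

The next lemma states that in an improvement cycle all operations are
carried out exactly.

\begin{lemma}\label{lem:sound}
Let $u_0,\ldots,u_k$ be the traces of $r_0,\ldots,r_k$ in an improvement
cycle of $\game(\snet(\Pi,K))$. Then $u_k=u_0$ and, for $1\leq i\leq k$,
$u_i$ is a result of applying $o_i$ to $u_{i-1}$.
\end{lemma}

\begin{proof}
We claim that $\nu_i(u_i)\leq\nu_{i-1}(u_{i-1})$, and that in the case
of equality $u_i$ is a result of applying $o_i$ to $u_{i-1}$.

All moves of a relay are copies. So if $o_i$ is a filter, then by
Lemma~\ref{lem:trace} $u_i$ is a subword of $u_{i-1}$, and the claim
holds because the values are positive.

Otherwise $u_i$ is a subword of the trace of $m_i$. Call the positions
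of this trace that $r_i$ copies \emph{selected}. We charge the selected
positions to copies made by $m_i$, who can copy only letters of
$A_{i-1}$. A selected letter of $A_{i-1}\cap A_i$ has level $5$, so by
(M2) the worker moved to it by a copy. We charge it to that copy. For
the other selected letters we use (M1), (M2) and
Table~\ref{tab:workers}.

\smallskip
\NI\emph{Case 1}. $o_i$ is $Y\mapsto Z$. The worker can leave a letter
of $Z$ only by copying a letter of $Y$. We charge a selected letter of
$Z$ to this next move.

\smallskip
\NI\emph{Case 2}. $o_i$ is $z\mapsto ab$. From $a$ the worker can only
drop to $b$ or copy $z$, and from $b$ he can only copy $z$. So each
maximal block of letters from $\{a,b\}$ in his trace is $a$, $b$ or
$ab$, and is followed by a copy of $z$. We charge the selected letters
of the block to this copy.

\smallskip
\NI\emph{Case 3}. $o_i$ is $ab\mapsto z$. As $u_i$ is reduced, the next
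selected letter after a selected $z$ has level $5$. The worker can leave
$z$ only by copying $a$, and can leave $\{z,a\}$ only by copying $b$. So
before the next selected letter he copies $a$ and later $b$. We charge
the selected $z$ to one such pair of copies.

\smallskip
In each case we have cut $u_i$ into consecutive pieces and charged them
to disjoint sets of copies, which come in the same cyclic order as the
pieces. The value of a piece equals the value of its copies, except that
in Case~2 a piece $a$ or $b$ has a strictly smaller value. By
Lemma~\ref{lem:trace} the charged copies spell a subword $u$ of
$u_{i-1}$. Hence
\[
\nu_i(u_i)\leq\nu_{i-1}(u)\leq\nu_{i-1}(u_{i-1}).
\]
If the first inequality is an equality, then $u_i$ is a result of
applying $o_i$ to $u$. If the second one is, then $u=u_{i-1}$. This
proves the claim.

Applying Lemma~\ref{lem:trace} along the buffer we see that $u_0$ is a
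subword of $u_k$. As $\nu_k=\nu_0$, we get
\[
\nu_0(u_0)\geq\nu_1(u_1)\geq\cdots\geq\nu_k(u_k)\geq\nu_0(u_0).
\]
So all these inequalities are equalities, and the lemma follows.
\end{proof}

For the converse we feed the program with one finite word at a time. A
\bfe{run} of $\Pi$ with \bfe{delay} $D$ is a family of non-empty finite
words $u_i^j$ over $A_i$, where $0\leq i\leq k$ and $j\geq0$, such that
\begin{enumerate}
\item[(R1)] for $i\geq1$, $u_i^j$ is a result of applying $o_i$ to
$u_{i-1}^j$,
\item[(R2)] for each $i$ the infinite word $u_i^0u_i^1u_i^2\cdots$ is
reduced,
\item[(R3)] $|u_0^j|=|u_k^j|\leq D$ for all $j$, and
$u_k^0u_k^1u_k^2\cdots$ is obtained from $u_0^0u_0^1u_0^2\cdots$ by
deleting the first $D$ letters.
\end{enumerate}

\begin{lemma}\label{lem:complete}
If $\Pi$ has a run with delay $D$ and $K\geq2D$, then
$\game(\snet(\Pi,K))$ does not have the FIP.
\end{lemma}

\begin{proof}
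Initially each $r_i$ holds the last letter of $u_i^0$ and each worker
holds the same product as his predecessor. We construct an infinite
improvement path in rounds $j=1,2,\ldots$. In round $j$ each $r_i$
switches successively to the letters of $u_i^j$.

First we disregard the buffer and let $r_0$ switch as prescribed,
whether or not he gains. We add the other moves of the round by
induction on $i$. Directly after each switch of $r_{i-1}$ we insert a
response. If $o_i$ is a filter, $r_i$ copies. Otherwise the response is
the following, where an underlined letter is at once copied by $r_i$.

\begin{center}
\begin{tabular}{|l|l|l|}
\hline
$o_i$ & new letter of $r_{i-1}$ & moves of $m_i$\\
\hline
any & $x\in A_{i-1}\cap A_i$ & copy $\underline{x}$\\
$Y\mapsto Z$ & $y\in Y$, to be replaced by $z$ &
  drop to $\underline{z}$, copy $y$\\
$z\mapsto ab$ & $z$ &
  drop to $\underline{a}$, drop to $\underline{b}$, copy $z$\\
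$ab\mapsto z$ & $a$ & drop to $\underline{z}$, copy $a$\\
$ab\mapsto z$ & $b$ & copy $b$\\
\hline
\end{tabular}
\end{center}

After each response $m_i$ agrees with $r_{i-1}$, so when the next
response begins they disagree. At that moment the product of $m_i$ has
level at least $3$, unless it is the letter $a$ of a join, in which case
by (R1) the new letter is $b$. So by (M1) and (M2) all listed moves of
$m_i$ are improvement steps. The relay $r_i$ goes through the letters of
$u_i^j$. By (R2) each of them differs from his current product, so these
are improvement steps as well.

It remains to add the moves of the buffer so that each switch of $r_0$
becomes a copy. Let $\omega:=u_0^0u_0^1\cdots$. To $r_k$, to the relays
of the buffer and to $r_0$ we attach positions in $\omega$. Each of
these players holds the letter at his position, and each of his moves
advances his position by one. Initially $r_0$ has position $|u_0^0|$ and
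$r_k$ has position $|u_0^0|+D$. By (R3) this agrees with their
prescribed behaviour.

We maintain the invariant that along each of the $K+1$ edges from $r_k$
to $r_0$ the position decreases by $1$ or by $0$, and call the edge
\emph{full} or \emph{empty} accordingly. We choose any initial positions
in the buffer that satisfy it. Since $\omega$ is reduced, a relay whose
incoming edge is full can copy. If he is in the buffer and his outgoing
edge is empty, the copy exchanges the states of these two edges. By such
copies we can make the last edge full, provided some edge is full. We
can also make the first edge empty, provided some edge is empty.

We do the former before each switch of $r_0$, which is then a copy and
empties the last edge. We do the latter before each move of $r_k$, which
then fills the first edge. By (R3), in each round $r_0$ and $r_k$ move
equally often and at most $D$ times. So each round starts with $D$ full
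edges, at least one edge is full before each move of $r_0$, and at most
$2D-1$ edges are full before each move of $r_k$. Both provisos are
therefore met. The added moves affect only the payoffs of the buffer and
of $r_0$, so we have obtained an infinite improvement path.
\end{proof}

\NI\emph{Proof of Theorem~\ref{thm:long}.}
We use the products $a,b,c,d,e$ and two sequences of operations, each
leading from $\{a,b\}$ to $\{a,b\}$:
\[
\begin{array}{llllll}
\mathit{double}: & a\mapsto cd, & b\mapsto ae, & \{d,e\}\mapsto\{b\}, &
\{a,c\}\mapsto\{d\}, & \{d\}\mapsto\{a\};\\[1mm]
\mathit{halve}: & \{a\}\mapsto\{d\}, & \{d\}\mapsto\{a,c\}, &
\{b\}\mapsto\{d,e\}, & ae\mapsto b, & cd\mapsto a.
\end{array}
\]
The first one turns $ab$ successively into $cdb$, $cdae$, $cbab$, $dbdb$
and $abab$. The second one can retrace these steps. Let $\Pi$ consist of
$h$ copies of $\mathit{double}$ followed by $h$ copies of
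$\mathit{halve}$. Initially $a$ and $b$ have value $2^h$, and each split
divides the value equally. Then the letters have value $1$ in the middle
of $\Pi$ and $2^h$ at its end, so $\Pi$ is a program. The network
$\snet(\Pi,4)$ has $20h+5$ nodes.

Taking $u_0^j=u_k^j=ab$ for all $j$, with powers of the above words in
between, we get a run with delay $2$. By Lemma~\ref{lem:complete} an
improvement cycle exists. In any improvement cycle the trace of $r_0$
has length at least $2$. By Lemma~\ref{lem:sound} each copy of
$\mathit{double}$ doubles the length of the trace, so $r_{5h}$ moves at
least $2^{h+1}$ times. \HB

\section{The FIP: a given cycle}
\label{sec:pspace}

We now come to the main result.

\begin{theorem}\label{thm:pspace}
It is PSPACE-complete to decide, given a network $\snet$ whose graph is
a simple cycle, whether $\game(\snet)$ has the FIP. This remains so when
there are seven products, all weights equal $0.25$, and all thresholds
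belong to $\{0.3,0.4,0.5,0.6,0.7\}$.
\end{theorem}

The proof requires two lemmas. The first one implements rewriting rules
of any length with a fixed set of products. The second one uses these
rules to express a tiling problem.

Let $\Gamma:=\{0,1,\#,*\}$. Our seven products are the elements of
$\Gamma$ and $e,f,g$. We call a program over these products
\bfe{standard} if $A_0=\Gamma$ and $\nu_0$ is constantly $1$. A
concatenation of standard programs is standard.

\begin{lemma}\label{lem:rule}
Let $x$ and $y$ be words over $\Gamma$ of the same length $h\geq1$.
There is a standard program $[x\to y]$ with $\mathcal{O}(h)$ operations
and the following properties.
\begin{enumerate}[(i)]
\item Its results on a finite or circular word are exactly the words
obtained by choosing pairwise disjoint occurrences of $x$, possibly
none, and replacing each of them by $y$.
\item Suppose that it is applied to each word of an infinite sequence of
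finite words, that the concatenation of these words is reduced before
and after, and that no two chosen occurrences are adjacent in the
concatenation. Then the concatenation is reduced after each operation.
\end{enumerate}
\end{lemma}

\begin{proof}
For $c\in\Gamma$ consider the following sequences of operations:
\[
\begin{array}{lllll}
\mathit{start}(c): & \{c\}\mapsto\{f,g\}, & \{f\}\mapsto\{c\};\\[1mm]
\mathit{absorb}(c): & \{c\}\mapsto\{e,f\}, & \{f\}\mapsto\{c\}, &
ge\mapsto f, & \{f\}\mapsto\{g\};\\[1mm]
\mathit{emit}(c): & g\mapsto ef, & \{c,e\}\mapsto\{g\}, &
\{g\}\mapsto\{c\}, & \{f\}\mapsto\{g\};\\[1mm]
\mathit{stop}(c): & \{c,g\}\mapsto\{f\}, & \{f\}\mapsto\{c\}.
\end{array}
\]
The first leads from $\Gamma$ to $\Gamma\cup\{g\}$, the next two from
$\Gamma\cup\{g\}$ to itself, and the last one back to $\Gamma$. Their
effects are as follows:
\begin{itemize}
\item $\mathit{start}(c)$ replaces an arbitrary set of occurrences of
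$c$ by $g$,
\item $\mathit{absorb}(c)$ has a result iff every $g$ is followed by
$c$, and then replaces each $gc$ by $g$,
\item $\mathit{emit}(c)$ replaces each $g$ by $cg$,
\item $\mathit{stop}(c)$ replaces each $g$ by $c$.
\end{itemize}
So (i) holds if we define $[x\to y]$ as
\[
\mathit{start}(x_1),\ \mathit{absorb}(x_2),\ldots,\mathit{absorb}(x_h),\
\mathit{emit}(y_1),\ldots,\mathit{emit}(y_{h-1}),\ \mathit{stop}(y_h).
\]

The letters of $\Gamma$ and the letter $e$ always get value $1$. The
values of $f$ and $g$ are then determined by Table~\ref{tab:workers}.
The value of $g$ is $1$ after $\mathit{start}$, grows by $1$ with each
$\mathit{absorb}$ and falls by $1$ with each $\mathit{emit}$. So all
values are positive, and $g$ has value $1$ before $\mathit{stop}$, as
the relabelling $\{c,g\}\mapsto\{f\}$ requires.

For (ii), consider first the concatenation between two of the above
sequences. It is obtained from the initial or from the final
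concatenation by replacing pairwise non-adjacent blocks by single
letters $g$, so it is reduced. Inside a sequence, each concatenation is
mapped letter by letter onto one of these reduced words:
\begin{itemize}
\item in $\mathit{start}(c)$, in $\mathit{stop}(c)$ and after each of
the first two operations of $\mathit{absorb}(c)$, send $e$ and $f$ to
$c$,
\item after the third operation of $\mathit{absorb}(c)$, send $f$ to
$g$,
\item in $\mathit{emit}(c)$, send $e$ and $g$ to $c$, and $f$ to $g$.
\end{itemize}
A word with a reduced letter-by-letter image is itself reduced.
\end{proof}

A \bfe{spiral system} is a triple $(Q,H,V)$, where $Q$ is a finite set
of symbols and $H,V\subseteq Q\times Q$. A \bfe{spiral} of \bfe{width}
$N\geq2$ is an infinite sequence of symbols $\sigma_0,\sigma_1,\ldots$
such that for all $j$
\[
(\sigma_j,\sigma_{j+1})\in H \quad\text{and}\quad
(\sigma_j,\sigma_{j+N})\in V.
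\]
It is \bfe{periodic} if for some $d\geq1$ we have
$\sigma_{j+d}=\sigma_j$ for all $j$.

\begin{lemma}\label{lem:spiral}
Given a spiral system $(Q,H,V)$, one can construct in polynomial time a
standard program $\Pi$ such that for all $K\geq0$:
\begin{enumerate}[(i)]
\item if there is a spiral of width $N$ and $K\geq16N(|Q|+1)$, then
$\game(\snet(\Pi,K))$ does not have the FIP,
\item if $\game(\snet(\Pi,K))$ does not have the FIP, then there is a
periodic spiral of some width.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q:=2|Q|$. The \emph{codewords} are the $q$ words
\[
\#\,(01)^i\,\#\,(10)^{q+1-i}, \qquad 1\leq i\leq q.
\]
They are reduced and have the same length $\lambda:=4(|Q|+1)$. We
distribute them so that each symbol $\sigma$ has two codewords of its
own, $L_\sigma$ and $R_\sigma$.

For $c\in\{0,\#\}$, let $x^{(c)}$ denote the word $x$ with each $c$
replaced by $*$. Let $\mathit{restore}(c)$ be the standard program that
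consists of the filter from $\Gamma$ to $\Gamma\setminus\{c\}$, the
relabelling $\{*\}\mapsto\{c\}$, and the filter from
$\Gamma\setminus\{*\}$ to $\Gamma$. It applies only to words without
$c$, and replaces each $*$ by $c$. The program $\Pi$ has two phases.

\smallskip
\NI\emph{Phase 1} consists of the programs $[x\to x^{(0)}]$ for all
codewords $x$, followed by $\mathit{restore}(0)$.

\smallskip
\NI\emph{Phase 2} consists of two copies of the list of all programs
\[
[\,R_\sigma L_{\sigma'}\to(L_\rho R_\rho)^{(\#)}\,],
\qquad (\sigma,\sigma')\in H,\ (\sigma,\rho)\in V,
\]
followed by $\mathit{restore}(\#)$.

\smallskip
In total $\Pi$ has $\mathcal{O}(|Q|^4)$ operations.

\smallskip
\NI(i) Given a spiral of width $N$, we define a run. Put
$u_0^j:=R_{\sigma_j}L_{\sigma_{j+1}}$. In Phase~1 we rewrite both
codewords of this word and then restore them. In Phase~2 we rewrite the
whole word with $\rho=\sigma_{j+N}$, using the first copy of the list if
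$j$ is even and the second one if $j$ is odd. So (R1) holds and
$u_k^j=L_{\sigma_{j+N}}R_{\sigma_{j+N}}$.

Before and after each program $[x\to y]$, and throughout
$\mathit{restore}$, the concatenation of the words over all $j$ is
reduced. Indeed, in Phase~1 it consists of reduced blocks that begin
with $\#$ and end with $0$ or $*$. In Phase~2 it consists of reduced
blocks that begin with $\#$ or $*$ and end with $0$. Further, the
occurrences rewritten by one program $[x\to y]$ are never adjacent. In
Phase~1 this is because adjacent codewords differ, and in Phase~2
because of the parity of $j$. So (R2) follows from
Lemma~\ref{lem:rule}(ii).

Finally, (R3) holds with $D=(2N-1)\lambda$, the deleted prefix being
\[
R_{\sigma_0}L_{\sigma_1}R_{\sigma_1}\cdots
L_{\sigma_{N-1}}R_{\sigma_{N-1}}.
\]
As $K\geq4N\lambda\geq2D$, Lemma~\ref{lem:complete} applies.

\smallskip
\NI(ii) By Lemmas~\ref{lem:trace} and~\ref{lem:sound} there is a reduced
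circular word $u$ that $\Pi$ can transform into itself. Fix such a
transformation. Since $\Pi$ ends with $\mathit{restore}(\#)$, the word
$u$ contains no $*$. Phase~1 only changes some letters $0$ to $*$ and
back, so its result is again $u$.

We first note that $u$ contains $\#$. If $u$ contains no $0$, this holds
because $u$ has two different letters. If $u$ contains $0$, then some
occurrence is rewritten in Phase~1, since otherwise
$\mathit{restore}(0)$ would not apply. The first such occurrence is an
occurrence of a codeword in $u$, and it contains $\#$.

Next, consider Phase~2. The programs $[x\to y]$ preserve length, so we
may view them as rewriting arcs of a fixed circle of positions. Each
left-hand side begins with $\#$ and contains no $*$. Each right-hand
side begins with $*$ and contains no $\#$. When two arcs intersect, one
of them contains the first position of the other. Hence a left-hand side
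never intersects a previously written right-hand side, and all rewritten
arcs are pairwise disjoint. They cover all letters $\#$ of $u$, because
$\mathit{restore}(\#)$ applies.

So there are $d\geq1$ rewritten arcs. Number them in cyclic order, with
indices modulo $d$. Arc $j$ contains $R_{\sigma_j}L_{\sigma'_j}$ before
Phase~2 and $L_{\rho_j}R_{\rho_j}$ after it, where
$(\sigma_j,\sigma'_j)\in H$ and $(\sigma_j,\rho_j)\in V$. Both before
and after, no $\#$ lies outside these arcs, so the occurrences of $\#0$
mark exactly the beginnings of these $2d$ codewords. Both circular words
equal $u$. Therefore the circular sequences of codewords
\[
R_{\sigma_0},L_{\sigma'_0},\ldots,R_{\sigma_{d-1}},L_{\sigma'_{d-1}}
\quad\text{and}\quad
L_{\rho_0},R_{\rho_0},\ldots,L_{\rho_{d-1}},R_{\rho_{d-1}}
\]
coincide up to rotation. This means that for some $N$ and all $j$ we
have $\rho_j=\sigma'_{j+N-1}$ and $\rho_j=\sigma_{j+N}$. In particular
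$\sigma'_j=\sigma_{j+1}$ for all $j$. Adding a multiple of $d$ to $N$ we
can assume that $N\geq2$. Then $\sigma_0,\sigma_1,\ldots$ is a periodic
spiral of width $N$.
\end{proof}

\NI\emph{Proof of Theorem~\ref{thm:pspace}.}
An improvement cycle can be guessed step by step, storing only its first
and its current joint strategy. By Savitch's theorem and the closure of
PSPACE under complement, the problem is in PSPACE. This argument applies
to arbitrary graphs.

For hardness, fix a deterministic polynomial-space machine $M$ that
accepts a PSPACE-complete language, and an input. We use the standard
device of a clock with a restart. Encode the configurations by strings
of $h$ bits, with $h$ polynomial, and let $c_{\mathrm{in}}$ be the
initial configuration. For $c\in\{0,1\}^h$ and $0\leq l<2^h$ put
\[
F(c,l):=\begin{cases}
(c_{\mathrm{in}},0) & \text{if $c$ is accepting,}\\
(c',l+1) & \text{if $c$ is not accepting, has the successor $c'$, and }
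l+1<2^h,
\end{cases}
\]
and leave $F$ undefined otherwise. An infinite iteration of $F$ uses the
first clause infinitely often, and between two uses it follows the
computation from $c_{\mathrm{in}}$ to acceptance. Conversely, an
accepting computation has fewer than $2^h$ steps. So $M$ accepts iff $F$
can be iterated forever from some argument.

Construct in polynomial time a Boolean circuit, with gates of fan-in at
most two, that computes $F$ and a bit telling whether $F$ is defined.
Introduce one-bit registers $X_1,\ldots,X_m$, one for each input and one
for each gate. Consider the loop that evaluates the gates in topological
order, tests that $F$ is defined, and copies the output gates to the
inputs. It is a cyclic list of instructions of the form
$X_i:=\varphi(X_{i'},X_{i''})$, where $\varphi$ is a partial Boolean
function and the execution stops when $\varphi$ is undefined. Thus $M$
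accepts iff the loop has an infinite execution from some instruction and
some contents of the registers.

We describe such executions by a spiral system. A symbol is a tuple
$(i,b,\kappa,\alpha,\beta)$, where $1\leq i\leq m$, $\kappa$ is an
instruction of the list with the function $\varphi_\kappa$, and
$b,\alpha,\beta$ are bits such that
\begin{itemize}
\item $\varphi_\kappa(\alpha,\beta)$ is defined,
\item $b=\alpha$ if $X_i$ is the first argument of $\kappa$, and
$b=\beta$ if $X_i$ is the second one.
\end{itemize}
A pair of symbols
$((i,b,\kappa,\alpha,\beta),(i',b',\kappa',\alpha',\beta'))$ belongs
\begin{itemize}
\item to $H$ iff either $i'=i+1$ and
$(\kappa',\alpha',\beta')=(\kappa,\alpha,\beta)$, or $i=m$ and $i'=1$,
\item to $V$ iff $i'=i$, $\kappa'$ follows $\kappa$ in the loop, and
$b'$ equals $\varphi_\kappa(\alpha,\beta)$ if $\kappa$ assigns to $X_i$
and equals $b$ otherwise.
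\end{itemize}

Call a sequence of $m$ symbols a \emph{row} if it respects $H$ and its
first symbol has $i=1$. A row lists the contents of all registers,
together with an instruction that can be executed on them and the values
of its arguments. Writing the rows of an infinite execution one after
another yields a spiral of width $m$. Conversely, in a spiral of any
width $N$ a row begins at some index $j$. By the definition of $V$, rows
also begin at $j+N,j+2N,\ldots$, and they form an infinite execution.

Take the program $\Pi$ of Lemma~\ref{lem:spiral} for this system and let
$K:=16m(|Q|+1)$. The levelled cycle $\snet(\Pi,K)$ has seven products
and can be constructed in polynomial time. If $M$ accepts, its game does
not have the FIP by Lemma~\ref{lem:spiral}(i). Otherwise there is no
spiral, and the game has the FIP by Lemma~\ref{lem:spiral}(ii). Since
PSPACE is closed under complement, the theorem follows. \HB

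\section{The FIP: cycles of unbounded length}
\label{sec:undec}

Given a network on a simple cycle and an agent $i$, an
\bfe{$i$-extension} is obtained by inserting, directly before $i$, any
number $K\geq0$ of agents with the same product set, thresholds and
incoming weight as $i$.

\begin{theorem}\label{thm:undec}
It is undecidable, given a levelled cycle with seven products and a
relay $i$ in it, whether the games of all its $i$-extensions have the
FIP.
\end{theorem}

We use the following theorem of Gurevich and Koryakov \cite{GK72}. A
Wang tile is a unit square with coloured sides. In a tiling the tiles
are not rotated and touching sides have equal colours. It is undecidable
whether a given finite set of Wang tiles admits a tiling of the plane
that is periodic both horizontally and vertically, that is, whether it
tiles some torus.

\medskip
\NI\emph{Proof of Theorem~\ref{thm:undec}.}
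Given a set $T$ of Wang tiles, we define a spiral system. Its symbols
are the triples $(\tau,c,b)$, where $\tau\in T$, $c$ is a colour used in
$T$, and $b$ is a bit, such that $b=1$ implies $\mathit{east}(\tau)=c$.
The bit marks the end of a row, and $c$ records the colour with which
the row began. A pair $((\tau,c,b),(\tau',c',b'))$ belongs
\begin{itemize}
\item to $H$ iff either $b=0$, $\mathit{east}(\tau)=\mathit{west}(\tau')$
and $c'=c$, or $b=1$ and $\mathit{west}(\tau')=c'$,
\item to $V$ iff $\mathit{north}(\tau)=\mathit{south}(\tau')$ and
$b'=b$.
\end{itemize}

Suppose that $T$ tiles a torus. We may assume that it has $N\geq2$
columns. List its rows from south to north, over and over. Let $c$ be
the west colour of the first tile of the current row, and put $b=1$
exactly at the last tile of each row. This is a spiral of width $N$.

Conversely, take a spiral $(\tau_j,c_j,b_j)$ of width $N$ and period
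$d$, and extend it periodically to all $j\in\mathbb{Z}$.

\smallskip
\NI\emph{Case 1}. All $b_j$ equal $0$. Placing $\tau_{x+Ny}$ at $(x,y)$
gives a tiling of the plane with period $d$ in both directions.

\smallskip
\NI\emph{Case 2}. Some $b_j$ equals $1$. Let $j'$ be the next index with
$b_{j'}=1$. The bits are invariant under the shift by $N$. So for each
$y$ the tiles $\tau_{j+1+Ny},\ldots,\tau_{j'+Ny}$ form a correctly
matched row whose west and east ends have the same colour. By the
definition of $V$ row $y+1$ fits on top of row $y$, and the rows repeat
with period $d$. So again $T$ tiles a torus.

\smallskip
Let $\Pi$ be the program of Lemma~\ref{lem:spiral} for this system. The
$r_0$-extensions of $\snet(\Pi,0)$ are the networks $\snet(\Pi,K)$. By
that lemma all their games have the FIP iff $T$ tiles no torus. \HB

\medskip
The FIP of a single network is decidable. So the least number of
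inserted relays that destroys the FIP, when such a number exists, is not
bounded by any computable function of the size of the original cycle.

\section{Concluding remarks}
\label{sec:conc}

We determined the complexity of the FIP for social network games on
simple cycles. A simple cycle has no source nodes, and membership in
PSPACE holds for all graphs. So the row for the FIP in the table of
\cite{SA12} can be completed as follows.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
underlying graph & \cite{SA12,SA15} & with Theorem~\ref{thm:pspace}\\
\hline
arbitrary & co-NP-hard & PSPACE-complete\\
DAG & always holds & always holds\\
simple cycle & open & PSPACE-complete\\
no source nodes & co-NP-hard & PSPACE-complete\\
\hline
\end{tabular}
\end{center}

In a levelled cycle $t_0$ is a strictly dominant strategy. So the Nash
equilibrium is unique and every best response path has at most $n$
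steps. The hardness is due entirely to better responses that are not
best responses.

On the other hand, by Lemma~\ref{lem:trace} removing $t_0$ does not
change the improvement cycles. Hence all three theorems also hold for
the games with obligatory product selection of \cite{AS13}. If we then
replace each payoff $p_i$ by $20p_i+14$, we get a coordination game in
the sense of \cite{ASW22}, with all weights equal to $5$ and the bonuses
$10-2\ell_i(t)$. So the theorems hold for coordination games with
bonuses on weighted simple cycles as well.

The thresholds have to depend on the products. Suppose that they do not,
and that the cycle has $n\geq3$ nodes. A player then moves to a product
only if his predecessor holds it, so an improvement cycle uses only
products common to all agents. It therefore requires either two common
products, or one common product and every agent's threshold below his
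incoming weight. In both cases there are two strategies $a,b$ between
which everybody prefers to follow his predecessor. Then, as in
\cite[Example 2]{ASW22}, two moves turn $(a,b,\ldots,b)$ into its
rotation, and the FIP fails. So this case is decidable in polynomial
time.

Three questions remain. We do not know the least number of products for
which the problem on simple cycles is PSPACE-hard. Our relays and
workers rely on ties, so the proof does not cover agents whose
thresholds are pairwise different. Nor does it cover the cycles in which
every threshold is smaller than the incoming weight.

\begin{thebibliography}{99}

\bibitem{AJ96}
P.~A. Abdulla and B.~Jonsson.
Undecidable verification problems for programs with unreliable channels.
\emph{Information and Computation}, 130(1):71--90, 1996.

\bibitem{AM11}
K.~R. Apt and E.~Markakis.
Diffusion in social networks with competing products.
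In \emph{Proc. SAGT}, LNCS 6982, pages 212--223, 2011.

\bibitem{AS13}
K.~R. Apt and S.~Simon.
Social network games with obligatory product selection.
In \emph{Proc. GandALF}, 2013. arXiv:1305.5050.

\bibitem{ASW22}
K.~R. Apt, S.~Simon, and D.~Wojtczak.
Coordination games on weighted directed graphs.
\emph{Mathematics of Operations Research}, 47(2), 2022.
arXiv:1910.02693.

\bibitem{CLPT20}
D.~Chistikov, G.~Lisowski, M.~Paterson, and P.~Turrini.
Convergence of opinion diffusion is PSPACE-complete.
In \emph{Proc. AAAI}, 2020. arXiv:1912.09864.

\bibitem{FP08}
A.~Fabrikant and C.~H. Papadimitriou.
The complexity of game dynamics: BGP oscillations, sink equilibria, and
beyond. In \emph{Proc. SODA}, 2008.

\bibitem{GK72}
Yu.~Sh. Gurevich and I.~O. Koryakov.
Remarks on Berger's paper on the domino problem.
\emph{Siberian Mathematical Journal}, 13:319--321, 1972.

\bibitem{JLSW17}
A.~D. Jaggard, N.~Lutz, M.~Schapira, and R.~N. Wright.
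Dynamics at the boundary of game theory and distributed computing.
\emph{ACM Transactions on Economics and Computation}, 5(3), 2017.
arXiv:1509.02955.

\bibitem{KE13}
A.~Klinkhamer and A.~Ebnenasir.
Verifying livelock freedom on parameterized rings and chains.
In \emph{Proc. SSS}, 2013.

\bibitem{May03}
R.~Mayr.
Undecidable problems in unreliable computations.
\emph{Theoretical Computer Science}, 297:337--354, 2003.

\bibitem{MS96}
D.~Monderer and L.~S. Shapley.
Potential games.
\emph{Games and Economic Behavior}, 14:124--143, 1996.

\bibitem{SA12}
S.~Simon and K.~R. Apt.
Choosing products in social networks.
In \emph{Proc. WINE}, 2012. arXiv:1202.2209.

\bibitem{SA15}
S.~Simon and K.~R. Apt.
Social network games.
\emph{Journal of Logic and Computation}, 25(1):207--242, 2015.
arXiv:1211.5938.

\end{thebibliography}

\end{document}
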